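# Optimal Error Amplification for Planning in Partially $q^\pi$-realizable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning with a simulator in $\gamma$-discounted Markov decision processes when $d$ features approximate the action-value functions of only *some* policies to within $\epsilon$. Let $H=1/(1-\gamma)$. Approximate Policy Iteration (API) evaluates only greedy policies and has suboptimality $\tilde O(\sqrt dH^2\epsilon)$. Confident Approximate Policy Iteration (CAPI; Weisz et al., 2022) achieves $\tilde O(\sqrt dH\epsilon)$, but evaluates policies built from about $H$ parameter vectors. We show that the improvement depends on this larger policy set. If the features fit every greedy policy and the optimal policy, then *every* planner needs $e^{\Omega(d)}$ queries to achieve suboptimality below $cH^2\epsilon$, for an absolute constant $c$. If they also fit every policy that CAPI can reach with $m=O(d)$ parameter vectors, the barrier is $cH^2\epsilon/m$. Up to a logarithmic factor, the same barrier holds for non-stationary policies of period $m$, already in deterministic MDPs with three actions. We also give a planner with suboptimality $O(\sqrt dH\epsilon+H^2\epsilon/m)$, which matches the lower bounds up to logarithmic factors. Thus, the $H$-fold overhead of CAPI can be reduced to $H/\sqrt d$, and for $d=\Omega(H^{2/3})$ no further, as long as realizability is assumed only for the policies that the method can reach.

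## 1 Introduction

A basic question about value-function approximation is how much a planner must inflate the approximation error of its features. We consider this question for linear features and a simulator with *random access*. The planner is given a feature map $\varphi:\mathcal S\times\mathcal A\to\mathbb R^d$, may sample a reward and a next state at any state-action pair, and has to return a policy of near-optimal value at an initial state $s_0$. We write $H=1/(1-\gamma)$ and $q_\theta=\langle\varphi,\theta\rangle$.

The usual assumption is that the features fit the action-value function of every policy. A given algorithm evaluates only a small set of policies, so we make this set a parameter.

**Definition 1.1** (Approximation error over a policy set). For a set $\Pi$ of policies,
$$\epsilon(\Pi)=\sup_{\pi\in\Pi}\ \inf_{\theta\in\mathbb R^d}\|q^\pi-q_\theta\|_\infty .$$

Lattimore et al. (2020) showed that API with least-squares extrapolation is $O(\sqrt dH^2\epsilon)$-optimal. Their proof uses realizability only for the set $\mathcal G$ of *greedy policies* $\pi_\theta(s)=\arg\max_a q_\theta(s,a)$. Two modifications of API remove a factor of $H$, and both enlarge this set.

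Scherrer and Lesner (2012) use the set $\mathcal P_m$ of *periodic policies*, which cycle through $m$ greedy policies. Weisz et al. (2022) point out that non-stationary policies may be much harder to approximate, and keep their policies stationary. For an accuracy parameter $\omega$, their method CAPI applies the *confident update*
$$(U_\theta\pi)(s)=\begin{cases}\pi_\theta(s),&\text{if }\max_a q_\theta(s,a)>q_\theta(s,\pi(s))+2\omega;\\ \pi(s),&\text{otherwise.}\end{cases}$$

**Definition 1.2** (CAPI policies). A vector $\theta$ is *accurate* for $\pi$ if $\|q_\theta-q^\pi\|_\infty\le\omega$. Let $\mathcal C_1=\mathcal G$ and
$$\mathcal C_{m+1}=\mathcal C_m\cup\{U_\theta\pi:\ \pi\in\mathcal C_m,\ \theta\text{ is accurate for }\pi\}.$$

A policy in $\mathcal C_m$ or $\mathcal P_m$ is described by at most $m$ parameter vectors. Both methods take $m=\tilde\Theta(H)$ to reach suboptimality $\tilde O(\sqrt dH\epsilon)$, which Weisz et al. (2022) prove optimal. They close by asking whether this overhead is inherent to API-style methods, or whether it can be reduced, for instance by compressing to a greedy policy.

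The factors $H^2$ and $H^2/m$ are known to be tight for particular algorithms. Bertsekas and Tsitsiklis (1996, Example 6.4) and Lesner and Scherrer (2013) show this with adversarial evaluation errors, and Russo (2020) shows it for API with state aggregation. These examples do not constrain other planners. Karimi and Tan (2025) study realizability over a policy set, but prove computational hardness, without misspecification and with separate features defining the policies. To our knowledge, the best lower bound for arbitrary planners was $\tilde\Omega(\sqrt dH\epsilon)$, even for $\mathcal G$.

Our main result shows that no planner avoids the quadratic horizon. Below, $\pi^\star$ is an optimal policy, and $\pi$ is *$\alpha$-optimal* if $v^\star(s_0)-v^\pi(s_0)\le\alpha$. The planner may use unlimited memory and computation, and may return any policy.

**Theorem 1.3** (Lower bound for greedy and CAPI policies). There are absolute constants $c,C>0$ with the following property. Let $H\ge200$, $1\le m\le H/4$, $d\ge Cm$, $0<\epsilon\le m/H$, and $0<\omega\le cH\epsilon/m$. There is a class of MDPs with a common $d$-dimensional feature map, each satisfying $\epsilon(\mathcal C_m\cup\{\pi^\star\})\le\epsilon$, such that every planner issuing at most $n$ queries returns, on some member, a $(cH^2\epsilon/m)$-optimal policy with probability at most $(n+2)e^{-cd}$.

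Because $q^\star$ is also approximated, each of these MDPs has a greedy policy that is $2H\epsilon$-optimal (Singh and Yee, 1994). The planner just cannot find it. The construction has exponentially many actions. If $q^\star$ need not be approximated, a much smaller example works, and it also covers periodic policies.

**Theorem 1.4** (Lower bound for greedy and periodic policies). Let $1\le m\le H/2$, $1\le k\le H/8-1$, and $0<\epsilon\le m/H$. There is a class of deterministic MDPs with three actions and a common feature map of dimension $m+1$, each satisfying $\epsilon(\mathcal P_m)\le\epsilon$, such that every planner issuing at most $n$ queries returns, on some member, a $\frac{H^2\epsilon}{16m(k+1)}$-optimal policy with probability at most $(n+4)2^{-k}$.

These lower bounds lack the factor $\sqrt d$ in the guarantee of Lattimore et al. (2020). The next theorem shows that the guarantee is the side that can be improved: the two sources of amplification add rather than multiply.

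**Theorem 1.5** (Upper bound). Let $1\le m\le H$, $\epsilon,\delta\in(0,1)$, $\omega=4\sqrt d\,\epsilon$, and let $\Pi$ be either $\mathcal C_m$ or $\mathcal P_m$. There is a planner issuing $\tilde O(d^2H^4\epsilon^{-2})$ queries which, whenever $\epsilon(\Pi)\le\epsilon$, returns with probability at least $1-\delta$ a policy $\pi$ with
$$\|v^\star-v^\pi\|_\infty\le 23\sqrt d\,H\epsilon+6H^2\epsilon/m .$$
For $\Pi=\mathcal C_m$, the returned policy is greedy and the query cost is $\tilde O((1+d/m)\,dH^4\epsilon^{-2})$.

**Corollary 1.6.** In the setting of Theorem 1.5, fix a query budget $n$ that is polynomial in $d$, $H$ and $1/\epsilon$, and at least the cost stated there. Suppose that $d\ge C(m+\log n)$ for a large enough absolute constant $C$, and that $\epsilon(\sqrt d+H/m)\le1$. The best suboptimality that can be guaranteed with probability $0.92$ is
$$\tilde\Theta\big(\epsilon H(\sqrt d+H/m)\big).$$

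Table 1 compares these results with earlier ones. They show that $m=\lceil H/\sqrt d\,\rceil$ vectors suffice for the guarantee of CAPI, and that $\tilde\Omega(\min\{d,H/\sqrt d\})$ are necessary. For $d\ge H^2$, greedy policies suffice.

**Table 1.** Suboptimality divided by $\epsilon$, for polynomially many random-access queries, in the range of Corollary 1.6 and omitting logarithmic factors. Earlier upper bounds are combined with the estimator of Lattimore et al. (2020). The earlier lower bound is $\sqrt dH$ in every row.

| Realizable set | Earlier upper bound | This work (tight) |
|---|---|---|
| $\mathcal G$ | $\sqrt dH^2$ (Lattimore et al., 2020) | $\sqrt dH+H^2$ |
| $\mathcal P_m$ | $\sqrt dH^2/m$ (Scherrer and Lesner, 2012) | $\sqrt dH+H^2/m$ |
| $\mathcal C_m$ | $\sqrt dH$ for $m=\tilde\Theta(H)$ (Weisz et al., 2022) | $\sqrt dH+H^2/m$ |

The lower bounds do not apply when all policies are realizable, and they are not memory lower bounds under that assumption. They limit every analysis that invokes realizability only for the policies that the method can reach.

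The idea behind both lower bounds is that an MDP can *read* the policy that runs in it. A greedy policy reacts to a tiny feature difference exactly as it reacts to a large one. States with nearly identical actions therefore reveal what the policy does at an important state. By paying $\pm\epsilon$ per step, they can make that decision wrong by about $H\epsilon$, whichever decision is taken. An action that pays about $H\epsilon$ and returns to the important state then has value zero under every greedy policy, so the features need not reveal it. Repeating this action is worth about $H^2\epsilon$.

Section 2 fixes notation. Section 3 proves Theorem 1.4, which shows the idea in its simplest form. Theorem 1.3 is proved in Section 4, and Theorem 1.5 and Corollary 1.6 in Section 5. Two proofs are deferred to appendices.

## 2 Notation and preliminaries

All MDPs are finite and have rewards in $[0,1]$. We write $v^\pi$ and $q^\pi$ for the discounted value functions of $\pi$, and $v^\star$ and $q^\star$ for the optimal ones. As in Weisz et al. (2022), actions are ordered and $\arg\max$ returns the first maximizer. Tildes in asymptotic notation hide factors polylogarithmic in $d$, $H$, $1/\epsilon$ and $1/\delta$. We do not optimize constants.

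A policy $\pi=(\pi_0,\dots,\pi_{p-1})$ of period $p$ applies the deterministic rule $\pi_{t\bmod p}$ at time $t$. In $q^\pi(s,a)$, the action at time $0$ is replaced by $a$, so $v^\pi(s)=q^\pi(s,\pi_0(s))$. The set $\mathcal P_m$ consists of the policies of period $m$ whose rules are all greedy. We let $H_p=1/(1-\gamma^p)$. Bernoulli's inequality gives
$$\frac{\gamma^p}{1-\gamma^p}\le\frac Hp,\qquad\text{and}\qquad \frac{\gamma^p}{1-\gamma^p}\ge\frac H{2p}\quad\text{if }p\le H/2. \tag{1}$$

In the lower bounds, we describe an action by a reward in $[-\frac12,\frac12]$ and nonnegative *weights* $w(s')$ of total at most $\gamma$. The Bellman equation then reads $q=r+\sum_{s'}w(s')v(s')$. The action leads to $s'$ with probability $w(s')/\gamma$, and otherwise to an absorbing state with reward zero.

Every feature vector has one further coordinate equal to $1$, which we do not display. It is the only nonzero feature of the absorbing state. Adding $\frac12$ to all rewards thus moves them into $[0,1]$ without changing policy sets, approximation errors or suboptimalities. Action sets are brought to a common size by appending copies of the first action, which $\arg\max$ never selects. Vectors $e_\bullet$ with different subscripts are different standard basis vectors.

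**Lemma 2.1** (Effect of a confident update). Let $\theta$ be accurate for a stationary deterministic policy $\pi$, and let $s$ be a state.

1. If $\pi(s)$ maximizes $q^\pi(s,\cdot)$, then $(U_\theta\pi)(s)=\pi(s)$.
2. If every action either maximizes $q^\pi(s,\cdot)$ or falls short of the maximum by more than $4\omega$, then $(U_\theta\pi)(s)$ is a maximizer.

*Proof.* Differences between two actions are estimated to within $2\omega$, which gives the first claim. In the second, if $\pi(s)$ is not a maximizer, its estimated shortfall exceeds $2\omega$, so it is replaced by $\pi_\theta(s)$. This action is within $2\omega$ of the maximum, and hence attains it. ∎

**Lemma 2.2** (Needle in a haystack). Let $M_\emptyset,M_1,\dots,M_N$ share their states, actions and features. Suppose that $M_i$ differs from $M_\emptyset$ only on a set $X_i$ of state-action pairs, that the $X_i$ are disjoint, and that each policy is $\alpha$-optimal in at most $b$ of the $M_i$. Then any planner issuing at most $n$ queries returns, on some $M_i$, an $\alpha$-optimal policy with probability at most $(n+b)/N$.

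*Proof.* Couple the runs on $M_i$ and $M_\emptyset$ until the first query in $X_i$. The run on $M_i$ can succeed only if the run on $M_\emptyset$ queries $X_i$ or returns a policy that is $\alpha$-optimal in $M_i$. Each run on $M_\emptyset$ does so for at most $n+b$ indices. Average over $i$. ∎

## 3 Lower bound for greedy and periodic policies

Let $W=\frac\epsilon2\cdot\frac{\gamma^m}{1-\gamma^m}$. By (1), $\frac{H\epsilon}{4m}\le W\le\frac{H\epsilon}{2m}\le\frac12$. For each secret $z\in\{0,1\}^k$, we define a deterministic MDP $M_z$ with three parts.

* **The initial state.** The first two actions at $s_0$ are $\tau=-1,+1$, in this order. Action $\tau$ has feature $\tau e_0$ and leads to $R_{\tau,1}$. The third action has feature $0$ and leads to the root of the tree. All three pay zero.
* **Two cycles.** Every action at $R_{\tau,l}$ leads to $R_{\tau,l+1}$, with $l$ taken modulo $m$. For $l\ne0$ there is one action, with reward zero and feature $\tau e_l$. At $R_{\tau,0}$ the actions are $\sigma=-1,+1$, in this order. Action $\sigma$ pays $-\tau\sigma\epsilon/2$ and has feature $(\tau+\sigma/H)e_0$.
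* **A tree.** The nodes are the binary strings of length less than $k$. The two actions append a bit, pay zero and have feature $0$. Appending the $k$th bit leads to the absorbing state. The one exception is the action completing $z$, which pays $\gamma W$ and leads to $s_0$.

The MDP $M_\emptyset$ has no exceptional action.

**Lemma 3.1.** In every $M_z$, $\epsilon(\mathcal P_m)\le\epsilon$.

*Proof.* A greedy rule $\pi_\theta$ chooses the same sign at $s_0$, $R_{-1,0}$ and $R_{+1,0}$, namely $+1$ if $\theta_0>0$ and $-1$ otherwise. Take $\pi\in\mathcal P_m$, and let $\sigma_t$ be the sign of the rule used at time $t$.

If action $\tau$ is taken at $s_0$ at time $t$, the process visits $R_{\tau,0}$ at times $t+m,t+2m,\dots$, and the sign at these times is $\sigma_t$. The return from time $t$ is therefore $-\tau\sigma_tW$. Since the policy takes $\tau=\sigma_t$, the state $s_0$ is worth exactly $-W$ at every time. Hence the exceptional action is worth $\gamma W-\gamma W=0$, and so is every other action with feature $0$.

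Set $\theta_0=-\sigma_0W$. This represents $q^\pi$ exactly at $s_0$ and in the tree. For $l\neq0$, the action-value at $R_{\tau,l}$ is odd in $\tau$, so a suitable $\theta_l$ represents it exactly. Finally, $q^\pi(R_{\tau,0},\sigma)=-\tau\sigma\epsilon/2-\tau\sigma_0W$, which differs from $q_\theta(R_{\tau,0},\sigma)$ by at most $\epsilon/2+W/H\le\epsilon$. ∎

*Proof of Theorem 1.4.* By repeatedly following $z$, and using (1),
$$v^\star(s_0)\ge\frac{\gamma^{k+1}W}{1-\gamma^{k+1}}\ge\frac{HW}{2(k+1)}\ge4W .$$
For any policy $\pi$, let $p_z$ be the probability that its first $k+1$ actions enter the tree and spell $z$. This probability is the same in $M_z$ and $M_\emptyset$, and $\sum_zp_z\le1$. Every other beginning yields a return of at most $W$, so $v^\pi(s_0)\le W+p_zv^\star(s_0)$ in $M_z$. If $p_z<1/4$, then
$$v^\star(s_0)-v^\pi(s_0)>\frac{v^\star(s_0)}2\ge\frac{H^2\epsilon}{16m(k+1)} .$$
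Lemma 2.2 with $b=4$ finishes the proof. ∎

## 4 Lower bound for Confident Approximate Policy Iteration

The example above has two shortcomings. First, one confident update corrects the decision at $s_0$ without disturbing the cycles. To counter this, we add a *clock* which advances with every update and makes the corrected decision wrong again.

Second, $q^\star$ is far from linear. We therefore replace the tree by a variant of the leaking complete graph of Wang et al. (2021), which builds on Weisz et al. (2021). Some greedy policies will then know the secret, and their values must be linear too. We add actions that force a greedy policy to use the secret either everywhere or to no benefit.

Throughout the section, we take $c=10^{-6}$ and let
$$u=\frac{H\epsilon}8,\qquad W=\frac{u}{4000m},\qquad V=\frac{HW}2 .$$
Then $4\omega<W\le\frac12$ and $V\ge100W$.

### 4.1 The clock

The set $\mathcal K$ of *clock states* consists of the pairs $(\tau,l)$ with $\tau=\pm1$ and $0\le l\le m$. Each has the actions $0,1$, in this order. A *configuration* $x$ consists of a bit $x_s$ for every $s\in\mathcal K$ and a sign $x_D\in\{-1,+1\}$.

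* At $(\tau,l)$ with $l\ge2$, action $0$ pays zero and has no weights. Action $1$ pays $-W$ and has weight $\gamma$ on $(\tau,l-1)$.
* At $s=(\tau,l)$ with $l\le1$, action $a$ pays zero and has weight $\frac12$ on a *reader state* $R_{s,a}$.
* The actions at $R_{s,a}$ are the configurations, in lexicographic order. Action $x$ pays $2F_{s,a}(x)/H$ and has weight $\gamma$ on $R_{s,a}$.

Thus $q^\pi(s,a)=F_{s,a}(\pi(R_{s,a}))$ for $l\le1$. To define $F$, let $b_1=u$ and $b_l=\gamma b_{l-1}-W$. For $1\le l\le m$ we have $u\ge b_l\ge u-m(u/H+W)\ge u/2$. Define
$$\beta_{(\tau,0)}=\frac{\tau}{1000},\qquad \beta_{(\tau,1)}=\frac{\tau W}{b_1},\qquad \beta_{(\tau,l)}=\frac{2\tau(-1)^{l+1}W}{b_l}\quad(l\ge2).$$
The terms with $l\geq1$ have absolute sum at most $8mW/u=0.002$. Hence
$$\sum_{s\in\mathcal K}\beta_s=0,\qquad \sum_{s\in\mathcal K}|\beta_s|\le0.004 . \tag{2}$$

For a configuration $x$, let $v_x(\tau,1)=-W$ and $v_x(\tau,l)=x_{(\tau,l)}\,(\gamma v_x(\tau,l-1)-W)$ for $l\ge2$. These numbers lie in $[-mW,0]$. Put
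$$\Delta(x)=-1000\Big(x_DW+\sum_{\tau}\sum_{l\ge1}\beta_{(\tau,l)}v_x(\tau,l)\Big), \tag{3}$$
so that $|\Delta(x)|\le1000W+2mW\le0.26u$. Finally, let
$$F_{(\tau,0),a}(x)=\begin{cases}\frac{\tau\Delta(x)-u}2,&a=x_{(\tau,0)};\\0,&\text{otherwise,}\end{cases}\qquad F_{(\tau,1),a}(x)=\begin{cases}-W,&a=x_{(\tau,1)};\\u\,\mathbb 1\{\tau=x_D\},&\text{otherwise.}\end{cases}$$
In both definitions the first case is at most $-W$. Also $|F|\le u$, so rewards at reader states are at most $\epsilon/4$ in absolute value.

With $\eta=\min\{\omega,\epsilon/2\}/((2m+3)(H+2\omega))$, the features at clock states $s$ and reader states $R$ are
$$\varphi(s,a)=e_{s,a},\qquad \varphi(R,x)=e_R+\eta\Big(x_De_D+\sum_{s\in\mathcal K}e_{s,x_s}\Big).$$
The rest of the MDP depends on the clock only through the two numbers
$$h^\pi=100\sum_{s\in\mathcal K}|\beta_s|\,v^\pi(s),\qquad D^\pi=\sum_{s\in\mathcal K}\beta_s\,v^\pi(s).$$

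### 4.2 The hidden loop

The coordinates used so far, the constant coordinate, and one more coordinate $e_h$ number $4m+15$. In the remaining $d'=d-4m-15\ge d/2$ coordinates, choose unit vectors $z_0,\dots,z_N$, with $N\ge e^{cd}$, such that
$$\langle z_i,z_j\rangle\in[0.24,0.26]\qquad\text{for }i\ne j .$$
To see that they exist, take $z_i=(\frac12,\frac{\sqrt3}2\xi_i)$ for independent normalized sign vectors $\xi_i$. By Hoeffding's inequality, a given pair violates the condition with probability at most $2e^{-(d'-1)/11250}$. A union bound applies when $C$ is large enough.

Let $z_{ij}=\frac34(z_i+z_j)$ for distinct $i,j\ge1$. There is a state $Y_z$ for each of the vectors $z=z_i$ and $z=z_{ij}$, and a state $L_i$ for each $i\ge1$. We call these the *outer states*. The initial state is $s_0=Y_{z_0}$.

Every action at an outer state is a *move* $(\lambda,z,\sigma)$, with *target* $z$ and *sign* $\sigma\in\{-1,0,+1\}$. Its feature is
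$$e_h+\sigma e_D+\lambda z .$$
In $M_\emptyset$ it pays zero, has weight $\lambda$ on $Y_z$, and has weight $100(1-\lambda)|\beta_s|+\sigma\beta_s$ on each $s\in\mathcal K$. The available moves are as follows.

* At $Y_z$: the moves $(\langle z,z_j\rangle,z_j,0)$ for all $j\ge1$ with $z_j\neq z$.
* At $L_i$: the moves $(0,z_0,\pm1)$, the moves $(0.99,z_{ij},\pm1)$ for all $j\geq 1$ with $j\ne i$, and last the *loop* $(1-2/H,z_i,0)$. Each move of sign $-1$ precedes its twin of sign $+1$.

The weights are nonnegative because $\lambda\le0.99$ whenever $\sigma\neq0$. By (2), they sum to at most $(1+\lambda)/2\le\gamma$. The coefficients $\lambda$ of the moves at $Y_z$ lie in $[0.24,0.26]$ if $z=z_j$, and in $[0.36,0.945]$ otherwise. Consequently,
$$\text{at each }Y_z,\text{ any two coefficients satisfy }\lambda/\lambda'>0.38 . \tag{4}$$

For $1\le i\le N$, the MDP $M_i$ differs from $M_\emptyset$ only in the moves with target $z_i$. Such a move pays $\lambda W$ and places its weight $\lambda$ on $L_i$ instead of $Y_{z_i}$.

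### 4.3 Realizability

Fix $M_i$. The *configuration of $\pi_\theta$* is given by $x_s=\pi_\theta(s)$, with $x_D=+1$ if $\theta_D>0$ and $x_D=-1$ otherwise. A *CAPI sequence* is a sequence $\pi^0,\dots,\pi^t$ with $t<m$, where $\pi^0=\pi_\theta$ is greedy and each later policy is a confident update of its predecessor with an accurate vector. Every policy in $\mathcal C_m$ ends such a sequence.

The next lemma, proved in Appendix A, shows that the clock works for every greedy start and every choice of accurate vectors.

**Lemma 4.1** (The clock alternates). If a CAPI sequence starts with configuration $x$, then $D^{\pi^t}=-(-1)^tx_DW$.

Call a stationary deterministic policy $\pi$

* *trapped* if $\pi(L_i)$ has a sign $\sigma\ne0$ with $\sigma D^\pi=-W$;
* *free* if it takes the loop at $L_i$, takes the move with target $z_i$ at every $Y_z$ with $z\ne z_i$, and has $|D^\pi|\le W$.

**Lemma 4.2** (Values at outer states). Let $V^\pi=0$ if $\pi$ is trapped, and $V^\pi=V$ if $\pi$ is free. In either case, every move $(\lambda,z,\sigma)$ has action-value
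$$h^\pi+\sigma D^\pi+V^\pi\lambda\langle z,z_i\rangle . \tag{5}$$
If $\pi$ is free, its actions at $L_i$ and at the states $Y_z$ with $z\neq z_i$ maximize $q^\pi$.

*Proof.* The only outer states that can be entered are $L_i$ and the $Y_z$ with $z\ne z_i$. On these, define
$$f(Y_z)=h^\pi+V^\pi\langle z,z_i\rangle,\qquad f(L_i)=h^\pi+V^\pi-W,$$
and let $f=v^\pi$ on $\mathcal K$. Whether or not its target is $z_i$, the backup of $f$ through a move is
$$\lambda\big(h^\pi+V^\pi\langle z,z_i\rangle\big)+(1-\lambda)h^\pi+\sigma D^\pi ,$$
which equals (5). It remains to check that $f$ satisfies the Bellman equation of $\pi$.

If $\pi$ is trapped, its backup is $h^\pi$ at each $Y_z$ and $h^\pi-W$ at $L_i$. If $\pi$ is free, its backup is $h^\pi+V\langle z,z_i\rangle$ at $Y_z$ and $h^\pi+(1-2/H)V=h^\pi+V-W$ at $L_i$. In both cases the backup equals $f$.

Now let $\pi$ be free. At $Y_z$, its move is a maximizer by (4), since $\langle z_j,z_i\rangle\le0.26$ for $j\neq i$. At $L_i$, the loop is worth at least $h^\pi+0.99V$. Any other move is worth at most $h^\pi+W+0.99\cdot0.945V<h^\pi+0.95V$. ∎

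**Lemma 4.3** (Dichotomy). Every policy in $\mathcal C_m$ is trapped or free, and some optimal policy is free.

*Proof.* Consider a CAPI sequence starting from $\pi_\theta$, with configuration $x$. By Lemma 4.1, $|D^{\pi^t}|=W$ throughout.

Suppose first that $\pi_\theta(L_i)$ is not the loop. By the ordering of the moves, its sign is $x_D$, so $\pi^0$ is trapped by Lemma 4.1. If $\pi^t$ is trapped, then by (5) the action-values at $L_i$ are $h^{\pi^t}-W$, $h^{\pi^t}$ and $h^{\pi^t}+W$. The largest belongs exactly to the moves whose sign is opposite to the current one. By Lemma 2.1, the update reverses the sign of the move. By Lemma 4.1, it also reverses $D$. So $\pi^{t+1}$ is trapped.

Suppose instead that $\pi_\theta(L_i)$ is the loop, and let $\kappa_j=\langle\theta,z_j\rangle$. Since the loop is listed last, it strictly beats every other move. Comparison with $(0,z_0,\pm1)$ gives $\kappa_i>0$. For $j\ge1$ with $j\ne i$, comparison with $(0.99,z_{ij},\pm1)$ gives
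$$\kappa_i>0.7425\,(\kappa_i+\kappa_j),\qquad\text{and hence}\qquad \kappa_j<0.35\,\kappa_i .$$
By (4), $\pi_\theta$ chooses the target $z_i$ at every $Y_z$ with $z\neq z_i$, so it is free. By Lemmas 4.2 and 2.1, updates preserve the actions that make a policy free. Thus the whole sequence is free.

Finally, the clock and reader states form a closed part of the MDP. In this part, $v^\star(\tau,0)=0$ and $v^\star(\tau,l)=b_l$ for $l\ge1$. These values do not depend on $\tau$, so $D=0$ for any policy that is optimal there. Extend such a policy to a free one, choosing maximizers of (5) at the outer states that cannot be entered. By Lemma 4.2, this policy maximizes its own action-value function at every state, so it is optimal. ∎

**Lemma 4.4.** In every $M_i$, $\epsilon(\mathcal C_m\cup\{\pi^\star\})\le\epsilon$.

*Proof.* By Lemma 4.3, we may take $\pi$ to be trapped or free. Let
$$\theta=\sum_{s\in\mathcal K,\,a}q^\pi(s,a)e_{s,a}+\sum_Rv^\pi(R)e_R+h^\pi e_h+D^\pi e_D+V^\pi z_i .$$
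Then $q_\theta=q^\pi$ at the clock states and, by (5), at the outer states. At a reader state, $q^\pi(R,x)-v^\pi(R)$ is a difference of two rewards, so it is at most $\epsilon/2$ in absolute value. The term with $\eta$ adds an error of at most $\eta(2m+3)H/2\le\epsilon/4$. ∎

*Proof of Theorem 1.3.* Let $h^\star=h^{\pi^\star}$, which does not depend on $i$. By Lemmas 4.2 and 4.3, $v^\star(s_0)\ge h^\star+0.24V$ in $M_i$.

Take any policy $\pi$, possibly randomized and history-dependent. Let $T_i$ be the first time it plays a move with target $z_i$, and let $w_i=\mathbb E[\gamma^{T_i}]$. This number is the same in $M_i$ and $M_\emptyset$. In $M_\emptyset$, the only outer states reachable from $s_0$ are $Y_{z_0},\dots,Y_{z_N}$. The discounted probability of being at one of them at time $t$ is at most $0.26^t$. Therefore $\sum_iw_i\le1/0.74<1.5$.

In $M_i$, stop the process at time $T_i$ or upon leaving the outer states, whichever comes first. No reward is collected before stopping. Assign a terminal payoff of $h^\star$ in the first case, and the optimal value of the current state in the second. Every move before stopping has sign zero and backs up $\lambda h^\star+(1-\lambda)h^\star=h^\star$. The expected discounted payoff is therefore $h^\star$.

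By (5), the actual continuation value exceeds the payoff by at most $0.26V$ in the first case. It does not exceed the payoff in the second. Hence
$$v^\pi(s_0)\le h^\star+0.26\,Vw_i .$$
So $\pi$ can be $(V/10)$-optimal in $M_i$ only if $w_i>1/2$, which holds for at most two indices. Since $V/10\ge cH^2\epsilon/m$, the theorem follows from Lemmas 2.2 and 4.4. ∎

## 5 A matching planner

A greedy step based on an estimate with uniform error $\omega$ can lose order $H\omega$ in value. This is where the product $\sqrt dH^2$ comes from. We reduce the loss to $O(\omega+H\epsilon)$ by checking the step before accepting it. If the check fails, rollouts reveal a direction in which the estimate is wrong.

### 5.1 A checked greedy step

By restricting to their span, we may assume that the features span $\mathbb R^d$. By Lattimore et al. (2020, Theorem 4.4), there is a distribution $\rho$ supported on $\tilde O(d)$ state-action pairs such that $G=\mathbb E_\rho[\varphi\varphi^\top]$ satisfies $\|\varphi(s,a)\|^2_{G^{-1}}\le2d$ for all $(s,a)$. Here $\|x\|_A^2=x^\top Ax$.

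For a policy $\pi$ with approximation error at most $\epsilon$, fix $\theta^\pi$ with $\|q^\pi-q_{\theta^\pi}\|_\infty\le\epsilon$. By Cauchy–Schwarz,
$$\|\theta-\theta^\pi\|_G\le2\epsilon\quad\Longrightarrow\quad\|q_\theta-q^\pi\|_\infty\le\epsilon+2\sqrt{2d}\,\epsilon\le\omega . \tag{6}$$

The routine $\mathrm{Fit}(\pi)$ is the estimator of Lattimore et al. (2020). It estimates $q^\pi$ on the support of $\rho$ by truncated rollouts and returns the $\rho$-weighted least-squares fit. By Hoeffding's inequality, $\tilde O(dH^3\epsilon^{-2})$ queries make all these estimates $\epsilon$-accurate with high probability. Least squares is an orthogonal projection in $L^2(\rho)$, so the output then satisfies the premise of (6).

For a policy $\pi$ of period $p$, write $\pi[\theta]=(\pi_\theta,\pi_1,\dots,\pi_{p-1})$. When $p=1$, this is just $\pi_\theta$.

> **Algorithm 1:** $\mathrm{Improve}(\pi)$, for a policy $\pi$ of period $p$
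>
> Set $\theta\leftarrow\mathrm{Fit}(\pi)$. Repeat the following at most $4d+1$ times, and then return $\pi[\theta]$.
>
> 1. Set $\theta'\leftarrow\mathrm{Fit}(\pi[\theta])$.
> 2. If $q_{\theta'}\ge q_\theta-2\omega-6H_p\epsilon$ everywhere, return $\pi[\theta]$. Otherwise, pick a violating pair $(s,a)$.
> 3. Run $\tilde O(H^2\epsilon^{-2})$ rollouts of $\pi[\theta]$ from $(s,a)$, each truncated after $\tilde O(H)$ steps. Let $g$ be the average of
> $$\frac1{H_p}\sum_{k\ge1}\gamma^{kp}\big(\varphi(S_{kp},\pi_\theta(S_{kp}))-\varphi(S_{kp},\pi_0(S_{kp}))\big).$$
> 4. Set $\theta\leftarrow\theta-\frac{\epsilon}{4d}G^{-1}g$.

Step 2 scans the feature map, as does the computation of $\rho$, but neither issues queries. The following guarantee is proved in Appendix B by the perceptron argument of Novikoff (1962).

**Lemma 5.1** (Checked improvement). Suppose that $\pi$ and all the policies $\pi[\theta]$ have approximation error at most $\epsilon$. For any $\zeta\in(0,1)$, $\mathrm{Improve}(\pi)$ can be run with $\tilde O(d^2H^3\epsilon^{-2}\log(2/\zeta))$ queries so that, with probability at least $1-\zeta$, its output $\pi'$ satisfies
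$$v^{\pi'}(s)\ge\max_aq^\pi(s,a)-4\omega-6H_p\epsilon\qquad\text{for all }s.$$

### 5.2 Main algorithm

*Proof of Theorem 1.5.* Let $I$ be the smallest multiple of $m$ with $\gamma^I\le\epsilon$, so that $I=\tilde O(H)$. The planner performs $I$ iterations, each with failure probability $\delta/I$. We work on the event that none fails. Let $E_t$ be $\|v^\star-v^\pi\|_\infty$ for the policy $\pi$ held after iteration $t$.

*The set $\mathcal C_m$.* Start from any greedy policy. In iteration $t$, replace $\pi$ by $\mathrm{Improve}(\pi)$ with $p=1$ if $m$ divides $t$, and by $U_{\mathrm{Fit}(\pi)}\pi$ otherwise. By (6) and induction, every evaluated policy belongs to $\mathcal C_m$.

By Weisz et al. (2022, Lemma 3.4), a confident update with an accurate vector gives $E_t\le\gamma E_{t-1}+4\omega$. For the other iterations, combine Lemma 5.1 with $\max_aq^\pi(s,a)\ge v^\star(s)-\gamma E_{t-1}$. Together,
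$$E_t\le\gamma E_{t-1}+4\omega+6H\epsilon\,\mathbb 1\{m\text{ divides }t\}.$$

*The set $\mathcal P_m$.* Start from any policy in $\mathcal P_m$. Following Scherrer and Lesner (2012), rotate the current policy $\pi$ to $\tilde\pi=(\pi_{m-1},\pi_0,\dots,\pi_{m-2})$. Then replace $\pi$ by $\mathrm{Improve}(\tilde\pi)$ with $p=m$. All evaluated policies belong to $\mathcal P_m$. Since $q^{\tilde\pi}(s,a)$ is the value of taking $a$ and then starting $\pi$, Lemma 5.1 gives
$$E_t\le\gamma E_{t-1}+4\omega+6H_m\epsilon .$$

Both recursions yield $E_I\le\gamma^IH+4H\omega+6HH_m\epsilon$. By (1), $H_m\le1+H/m$, so $E_I\le23\sqrt dH\epsilon+6H^2\epsilon/m$.

The first planner calls Improve $I/m$ times, including in its last iteration, and makes at most $I$ further calls to Fit. The second calls Improve $I$ times. This gives the query costs and shows that the first planner returns a greedy policy. ∎

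*Proof of Corollary 1.6.* The upper bound is Theorem 1.5. For the term $\sqrt dH\epsilon$, we use Weisz et al. (2022, Appendix H.1), which holds even when all deterministic policies are realizable. For $d\ge3$ and $\alpha\le0.49H$, finding an $\alpha$-optimal policy with probability at least $0.1$ requires $\exp(\Omega(d\epsilon^2H^2/\alpha^2))$ queries. Their instances always return to the initial state and have a constant feature, so periodic policies are realizable in them as well. Thus $\alpha=\tilde\Omega(\sqrt dH\epsilon)$ for both sets.

For the term $H^2\epsilon/m$, use Theorem 1.3 for $\mathcal C_m$. For $\mathcal P_m$, use Theorem 1.4 with $k=\lceil\log_2(2n+8)\rceil$, padding the features with zeros. If the hypothesis of either theorem on $H$, $m$, $\omega$ or $k$ fails, then $H/m=\tilde O(\sqrt d)$, and the first term already suffices. ∎

## 6 Conclusions and future work

We showed that the quadratic horizon in the error of API is an information-theoretic barrier when only the greedy policies and the optimal policy are realizable. With $m=O(d)$ parameter vectors, combined either by confident updates or periodically, the optimal suboptimality is $\tilde\Theta(\epsilon H(\sqrt d+H/m))$. Under random access, CAPI can be compressed to a greedy policy every $\lceil H/\sqrt d\,\rceil$ iterations at no asymptotic cost in accuracy.

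Several questions remain open. Our constructions use $\Theta(m)$ features, so they do not determine the optimal error when $m$ is much larger than $d$. The set $\mathcal C_m$ contains only updates with accurate vectors, and allowing arbitrary vectors might lower the barrier. Finally, we have not tried to optimize the query cost of the checked greedy step, which is about $d$ times that of an unchecked one.

## A Proof of Lemma 4.1

*Reader states store $x$.* At a reader state, $q_\theta(R,\cdot)$ is a constant plus a sum of terms, each depending on one coordinate of the configuration. Its first maximizer takes the first maximizer in every coordinate. Hence $\pi^0(R)=x$.

Let $\theta'$ be accurate for some policy. The largest and smallest values of $q_{\theta'}(R,\cdot)$ differ by
$$\eta\Big(2|\theta'_D|+\sum_{s\in\mathcal K}|\theta'_{s,1}-\theta'_{s,0}|\Big).$$
Each of the $2m+3$ terms in parentheses is the absolute difference of $q_{\theta'}$ between two actions of one state, namely $L_i$ or $s$. By accuracy, each is at most $H+2\omega$. The displayed quantity is therefore at most $\omega$, and no update changes the action at $R$. Thus, throughout the sequence, $q^{\pi^t}(s,a)=F_{s,a}(x)$ at the clock states with $l\le1$.

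*Time $0$.* We have $v^{\pi^0}(\tau,l)=v_x(\tau,l)$ for $l\ge1$, and $v^{\pi^0}(\tau,0)=(\tau\Delta(x)-u)/2$. The two states with $l=0$ contribute $\Delta(x)/1000$ to $D^{\pi^0}$. By (3), $D^{\pi^0}=-x_DW$.

*Times $t\ge1$.* We claim that $\pi^t$ acts as follows:

* at the states $s=(\tau,l)$ with $l\le1$, it takes action $1-x_s$;
* at the states $(\tau,l)$ with $l\ge2$, it takes action $1$ exactly when $\tau=x_D$ and $l\le t$.

Such a policy has value $b_l$ at $(x_D,l)$ for $1\le l\le t$, and value zero at all other clock states.

Under $\pi^0$, at a state $s$ with $l\le1$, action $x_s$ is worth at most $-W$ and the other action at least zero. At a state with $l\ge2$, action $1$ is worth at most $-W$ and action $0$ is worth zero. Since $W>4\omega$, Lemma 2.1 gives the claim for $t=1$.

Suppose that the claim holds for $t$. The action-values at states with $l\le1$ are unchanged. At $(\tau,l)$ with $l\ge2$, action $1$ is worth $b_l\ge u/2$ if $\tau=x_D$ and $l\le t+1$, and is worth $-W$ otherwise. Action $0$ is worth zero. Lemma 2.1 gives the claim for $t+1$.

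Consequently, for $t\ge1$,
$$D^{\pi^t}=\sum_{l=1}^t\beta_{(x_D,l)}b_l=x_DW\Big(1+2\sum_{l=2}^t(-1)^{l+1}\Big)=-(-1)^tx_DW .\qquad∎$$

## B Proof of Lemma 5.1

The algorithm makes at most $4d+2$ calls to Fit and computes $g$ at most $4d+1$ times. Give each of these failure probability $\zeta/(8d+3)$, conditionally on the past, and assume that none fails. We show that $\|\theta-\theta^\pi\|_G^2$, which is initially at most $4\epsilon^2$, decreases by at least $\epsilon^2/d$ whenever Step 4 is executed. In particular, by (6), $\theta$ remains accurate for $\pi$.

The policies $\pi$ and $\pi[\theta]$ use the same rules at times $1,\dots,p-1$. Therefore
$$q^{\pi[\theta]}(s,a)-q^\pi(s,a)=\gamma^p\,\mathbb E\big[q^{\pi[\theta]}(S_p,\pi_\theta(S_p))-q^\pi(S_p,\pi_0(S_p))\big].$$
Adding and subtracting $q^\pi(S_p,\pi_\theta(S_p))$, and iterating, gives a periodic form of the performance difference identity (Kakade and Langford, 2002):
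$$q^{\pi[\theta]}(s,a)-q^\pi(s,a)=\mathbb E\sum_{k\ge1}\gamma^{kp}\big(q^\pi(S_{kp},\pi_\theta(S_{kp}))-q^\pi(S_{kp},\pi_0(S_{kp}))\big). \tag{7}$$
Here the trajectory starts from $(s,a)$ and follows $\pi[\theta]$.

Suppose that the check fails at $(s,a)$. Since $\theta$ is accurate for $\pi$ and $\theta'$ is accurate for $\pi[\theta]$, the left-hand side of (7) is less than $-6H_p\epsilon$.

Let $X$ be the untruncated random vector in Step 3. Its coefficients $\gamma^{kp}/H_p$ sum to at most one. Replacing $q^\pi$ by $q_{\theta^\pi}$ in (7) therefore gives $\mathbb E\langle X,\theta^\pi\rangle\le-4\epsilon$. Each feature difference in $X$ has inner product at most $3H$ with $\theta^\pi$ in absolute value. Truncation after $\tilde O(H)$ steps thus changes the mean by at most $\epsilon/2$. By Hoeffding's inequality, averaging $\tilde O(H^2\epsilon^{-2}\log(2/\zeta))$ rollouts adds an error of at most $\epsilon/2$. Hence
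$$\langle g,\theta^\pi\rangle\le-3\epsilon .$$

On the other hand, $\langle g,\theta\rangle\ge0$ because $\pi_\theta$ is greedy for $\theta$. Also $\|g\|_{G^{-1}}^2\le8d$ by the choice of $\rho$. Step 4 therefore changes $\|\theta-\theta^\pi\|_G^2$ by
$$-\frac{\epsilon}{2d}\langle g,\theta-\theta^\pi\rangle+\frac{\epsilon^2}{16d^2}\|g\|^2_{G^{-1}}\le-\frac{3\epsilon^2}{2d}+\frac{\epsilon^2}{2d}=-\frac{\epsilon^2}d .$$
So the check fails at most $4d$ times. When it succeeds,
$$q^{\pi[\theta]}\ge q_{\theta'}-\omega\ge q_\theta-3\omega-6H_p\epsilon .$$
Evaluating this at $(s,\pi_\theta(s))$, and using $\max_aq_\theta(s,a)\ge\max_aq^\pi(s,a)-\omega$, proves the stated inequality. The calls to Fit dominate the query cost. ∎
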